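# A Short Proof of the Sample Complexity Bound for Online One-Class Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a recommender system that observes only positive ratings, each with probability $p_{\mathrm f}$. Heckel and Ramchandran bounded the cold start time and the reward of their User-CF algorithm in this setting. We give a short, self-contained proof of the general form of their bound, with the same constants and for a wider range of time horizons. The proof uses Markov's inequality and one exponential moment bound. Its key observation is that an item a user has not rated has no influence on who that user's neighbors are. We also show that the original statement needs two corrections, both consistent with the original proof.

## 1 Introduction

An online recommender system learns from the responses to its own recommendations. In one-class collaborative filtering (CF), these responses are scarce: a user who likes an item says so with probability $p_{\mathrm f}$, and a user who dislikes it stays silent. Heckel and Ramchandran [1] proposed a nearest neighbor algorithm, User-CF, for this problem. Their main theorem says that after a cold start of roughly $\log(N)/p_{\mathrm f}^2$ steps, where $N$ is the number of users, almost every exploitation step recommends a likable item.

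The proof in [1] rests on five lemmas. These control the number of exploration steps, the numbers of good and of bad neighbors, and the number and average of the ratings of each item. In this paper, we replace them by two short computations. First, the expected number of users on the wrong side of a similarity threshold controls good and bad neighbors at once. Second, deleting an unrated item from the data leaves a user's neighborhood unchanged, so one exponential martingale controls the neighbors' vote on that item. In both computations we average over the random sample size, which therefore needs no concentration bound of its own.

We prove the general theorem in the supplement of [1], and deduce the main theorem from it. Two corrections to the printed statement are required.

- A factor $1/\nu$, where $\nu$ is the fraction of likable items, is lost in [1] when the general theorem is specialized. We restore it.
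- The similarity exploration step is described in [1] in two inequivalent ways. We use the one that the proof in [1] analyzes.

Section 4 shows that the statement can fail if either correction is omitted.

**Related literature:** The model and the analysis in [1] build on the two-class results of Bresler, Chen, and Shah [2], which are also presented in [3]. From [1, 2] we keep the reduction to three events, the similarity threshold, the tolerated number of bad neighbors, and the use of Markov's inequality to count them. Our bound on the supply of likable items shortens the one in [1]. Leave-one-out arguments and exponential martingales are standard tools; see [4] for the latter. Bresler and Karzand [5] and Huleihel, Pal, and Shayevitz [6] analyze two-class algorithms that cluster the users in a separate phase, and their results do not cover User-CF. We are not aware of another proof of the theorem in [1].

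**Outline:** Sections 2 and 3 recall the model and the algorithm. Section 4 states and discusses the theorem. The complete proof is in Section 5, in the supplementary material, and Section 6 contains a counterexample that the proof does not use.

## 2 Model and learning problem

**Model:** There are $N$ users and $M$ items. User $u$ has an unknown preference vector $\mathbf p_u\in[0,1]^M$. For some $\Delta\in(0,1/2]$, each item $i$ is either *likable* for $u$, meaning $p_{ui}\ge 1/2+\Delta$, or *non-likable*, meaning $p_{ui}\le 1/2-\Delta$.

At each time $t=0,1,\ldots$, every user receives one recommendation. The first recommendation of $i$ to $u$ reveals the response
$$R_{ui}\sim\mathrm{Bernoulli}(p_{\mathrm f}\,p_{ui}).$$
Responses are independent across pairs $(u,i)$. After a positive response the item is *rated* by $u$, and cannot be recommended to $u$ again. An unrated item may be repeated. As in the analysis in [1], the algorithm stores the single variable $R_{ui}$ for each pair. A repeated recommendation may return the same response or a new one. A new positive response makes the item rated but does not change the stored value.

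The users fall into $K$ types, and users of one type have the same likable items. With $\mathcal T_u$ the set of users of the type of $u$, we assume that for some $\gamma\in[0,1)$ and all $u$,
$$\max_{v\notin\mathcal T_u}\langle\mathbf p_u,\mathbf p_v\rangle\le\gamma\min_{v\in\mathcal T_u}\langle\mathbf p_u,\mathbf p_v\rangle. \tag{1}$$

**Learning problem and reward:** We write $\mathrm{reward}(T)$ for the number of likable recommendations made to all users at times $0,\ldots,T-1$. The aim is to bring its expectation close to $NT$.

## 3 User-CF algorithm

The parameters are $\alpha,\eta\in(0,1)$, a batch size $Q$, and a neighborhood size $k$. The algorithm draws a uniformly random ordering $\pi(1),\ldots,\pi(M)$ of the items. Independently, it partitions the items at random into batches $\mathcal Q_0,\ldots,\mathcal Q_{\lceil M/Q\rceil-1}$ of size $Q$, the last of which may be smaller.

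Time $\lfloor\eta Qq\rfloor$ is reserved for preference exploration of $\mathcal Q_q$. At any other time $t$, an independent coin selects similarity exploration with probability $(t-\lfloor t/(\eta Q)\rfloor)^{-\alpha}$, and exploitation otherwise.

**Similarity exploration step:** The $j$-th such step recommends $\pi(j)$ to all users who have not rated it. After $s$ such steps, the similarity of $u$ and $v$ is
$$Y_{uv}=\sum_{j=1}^{s}R_{u\pi(j)}R_{v\pi(j)}. \tag{2}$$

**Preference exploration step:** Each user $v$ receives a uniformly random unrated item of $\mathcal Q_q$. We realize this choice by drawing $I_{vq}$ uniformly from $\mathcal Q_q$, independently for each $v$ and $q$, and redrawing among the unrated items if $v$ has rated $I_{vq}$. In either case, $v$ has received $I_{vq}$ by the end of the step.

**Exploitation step:** Let $\mathcal N_u$ consist of the $k$ users $v$ with the largest $Y_{uv}$. The score $\hat p_{ui}$ is the average of $R_{vi}$ over all $v\in\mathcal N_u$ who have received $i$, in a step of any kind. It is zero if there is no such $v$. User $u$ receives an unrated item of largest score.

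It remains to fix the choices left unspecified. Call an item *open* if its batch has been explored or it is among $\pi(1),\ldots,\pi(s)$.

- Ties between users are broken by a fixed order, which may depend on $u$.
- Ties between items go to open items, and are otherwise broken by any rule based on $\pi$ and the past.
- A user who has rated everything that an exploration step offers receives an unrated open item, chosen by any such rule.

The batches explored before a time $1\le t<M$ contain
$$\min\{M,\;Q\lceil t/(\eta Q)\rceil\}>t \tag{3}$$
items, so every user has an unrated open item. By induction, only open items have ever been recommended, and all other items have score zero.

## 4 Main result

The following is Theorem 1 of [1], with the factor $1/\nu$ restored.

**Theorem 1.** *There are numerical constants $c,\tilde c$ for which the following holds. Assume (1), that every type has at least $N/(2K)$ users, and that every user has at least $\nu M$ likable items. Let $\alpha,\delta\in(0,1)$, and suppose that*
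$$\frac NK\ge\frac{c\log(M/\delta)\log(4/\delta)}{\nu p_{\mathrm f}\Delta^2},\qquad T_{\mathrm{start}}\ge\left(\frac{\tilde c\log(N/\delta)}{p_{\mathrm f}^2(1-\gamma)^2\nu}\right)^{\frac1{1-\alpha}}. \tag{4}$$
*Run User-CF with*
$$\eta=\frac\nu2,\qquad k=\left\lfloor\frac{9N}{40K}\right\rfloor,\qquad Q=\left\lfloor\frac{kp_{\mathrm f}\Delta^2}{64\log(8M/\delta)}\right\rfloor.$$
*Then, for $T_{\mathrm{start}}\le T\le\nu M$,*
$$\frac{\mathbb E[\mathrm{reward}(T)]}{NT}\ge(1-\delta)\left(1-\frac{T_{\mathrm{start}}+1}{T}-2^\alpha\frac{(T-T_{\mathrm{start}})^{1-\alpha}}{T(1-\alpha)}-\frac KN\,\frac{c\log(M/\delta)}{\nu p_{\mathrm f}\Delta^2}\right).$$

The range of $T$ contains the range $T\le\frac45\nu Mp_{\mathrm f}$ of [1]. The cold start time printed in [1] has an additional factor, which lies in $[1/4,1]$ for $T\ge2$ and is absorbed by $\tilde c$.

### 4.1 The factor $1/\nu$ is needed

The last term above comes from the term $2/(\eta Q)$ in the general theorem of [1], where $\eta$ is proportional to $\nu$. To see that its dependence on $\nu$ cannot be dropped, take two types of equal size whose preference vectors are indicators of disjoint sets of $\nu M$ items. Let $p_{\mathrm f}=1$, $\Delta=1/4$, $\delta=1/M$, and $T=\lfloor\eta M\rfloor$. Let $N$ be of order $\log^2M$, and let $M\to\infty$.

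At least $T/(\eta Q)$ steps explore preferences, and each recommends a non-likable item with probability at least $1-\nu$. The expected fraction of non-likable recommendations is thus at least a numerical constant times
$$\frac{1-\nu}{\nu}\cdot\frac KN\,\frac{\log(M/\delta)}{p_{\mathrm f}\Delta^2}.$$
This has order $1/\log M$, while $\delta$ and the terms involving $T$ are polynomially small in $M$. For small $\nu$, the bound without $1/\nu$ therefore fails.

### 4.2 Common versus skipping similarity exploration

In the overview of the algorithm in [1], a similarity step gives all users a common item, and the proofs of Lemmas 4 and 5 there start from identity (2). This is the version in Section 3.

The formal description in [1] instead gives each user the first item of $\pi$ that this user has not yet received, and computes similarities from the responses in similarity steps only. We call this the *skipping version*. It does not satisfy (2), and the difference matters.

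**Proposition 1.** *There are instances satisfying the hypotheses of Theorem 1, and tie-breaking rules allowed in Section 3, for which the skipping version violates the conclusion of Theorem 1.*

One can still use the skipping rule to make the recommendations, since after $s$ such steps every user has received $\pi(1),\ldots,\pi(s)$. If similarities are then computed from (2) and exploitation is confined to open items, our proof applies unchanged.

## References

[1] R. Heckel and K. Ramchandran. The sample complexity of online one-class collaborative filtering. *ICML*, PMLR 70:1452–1460, 2017. arXiv:1706.00061.

[2] G. Bresler, G. H. Chen, and D. Shah. A latent source model for online collaborative filtering. *NIPS*, 2014. arXiv:1411.6591.

[3] G. H. Chen and D. Shah. Explaining the success of nearest neighbor methods in prediction. *Foundations and Trends in Machine Learning*, 2018. arXiv:2502.15900.

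[4] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

[5] G. Bresler and M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. arXiv:1711.02198.

[6] W. Huleihel, S. Pal, and O. Shayevitz. Learning user preferences in non-stationary environments. arXiv:2101.12506.

[7] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

---

# Supplementary Material

## 5 Proof of Theorem 1

We prove the following statement for general parameters. It contains Theorem 2 of [1], whose cold start time is the lower bound in (6) divided by $1-\max\{1/T,2/(\eta Q)\}$.

**Theorem 2.** *Assume (1), that every type has at least $N/(2K)$ users, and that every user has at least $\nu M$ likable items. Let $\alpha,\delta\in(0,1)$, and suppose that*
$$k\le\frac{9N}{40K},\qquad\eta\le\frac\nu2,\qquad\frac kQ\ge\frac{64\log(8M/\delta)}{p_{\mathrm f}\Delta^2},\qquad Q\ge\frac{10}\nu\log\frac4\delta, \tag{5}$$
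$$T_{\mathrm{start}}\ge\left(\frac{512L}{3p_{\mathrm f}^2(1-\gamma)^2\nu}\right)^{\frac1{1-\alpha}},\quad\text{where }L=\max\left\{\log\frac{4NQ}{k\Delta},\,\log\frac{88}\delta\right\}. \tag{6}$$
*Then, for $T_{\mathrm{start}}\le T\le\nu M$,*
$$\frac{\mathbb E[\mathrm{reward}(T)]}{NT}\ge(1-\delta)\left(1-\frac{T_{\mathrm{start}}}T-2^\alpha\frac{(T-T_{\mathrm{start}})^{1-\alpha}}{T(1-\alpha)}-\max\left\{\frac1T,\frac2{\eta Q}\right\}\right). \tag{7}$$

To deduce Theorem 1, note that for large $c$ its parameters satisfy $Q\ge c'\frac NK\frac{p_{\mathrm f}\Delta^2}{\log(M/\delta)}$, with a numerical constant $c'>0$ not depending on $c$. Once $c\ge10/c'$, this gives the last condition in (5) and the required bound on $2/(\eta Q)$. The other conditions in (5) hold by construction. Finally, $4Q\le k\Delta$ gives $L\le\log(88N/\delta)\le8\log(N/\delta)$, so (4) implies (6) for large $\tilde c$.

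### 5.1 An exponential moment bound

Let $X_1,\ldots,X_n$ be independent $\{0,1\}$-valued variables. Let $Y=\sum_{i\in S}X_i$, where $S$ is an independent, uniformly random subset of a fixed size $s\le n$. This includes ordinary sums, with $s=n$.

Maclaurin's inequality [7, Theorem 52] states that $\mathbb E\prod_{i\in S}z_i\le(\frac1n\sum_iz_i)^s$ for nonnegative numbers $z_i$. Taking $z_i=\mathbb Ee^{\lambda X_i}=1+(e^\lambda-1)\mathbb EX_i$ gives
$$\mathbb Ee^{\lambda Y}\le\exp\big((e^\lambda-1)\mathbb EY\big)\qquad\text{for all real }\lambda. \tag{8}$$
Since $e^\lambda-1\le\lambda+\lambda^2$ for $|\lambda|\le1$, we have in particular
$$\mathbb Ee^{-aY}\le\exp\big(-\tfrac{15}{16}a\,\mathbb EY\big)\qquad\text{for }0\le a\le\tfrac1{16}. \tag{9}$$
Markov's inequality and (8) with $\lambda=\pm\log(y/x)$ give the usual Chernoff bounds: for $0\le x<y$, taking a limit if $x=0$,
$$\mathbb P[Y\ge y]\le e^{-\frac{(y-x)^2}{2y}}\ \text{ if }\mathbb EY\le x,\qquad\mathbb P[Y\le x]\le e^{-\frac{(y-x)^2}{2y}}\ \text{ if }\mathbb EY\ge y. \tag{10}$$

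### 5.2 Proof of Theorem 2

We may assume $\eta Q>2$, as otherwise (7) is trivial. At a time $t$ not reserved for preference exploration, the probability of similarity exploration then lies between $t^{-\alpha}$ and $(2/t)^\alpha$.

Fix a user $u$ and an unreserved time $t$ with $T_{\mathrm{start}}\le t<T$. Call a user *good* if it belongs to $\mathcal T_u$ and *bad* otherwise, and set $b=k\Delta/(4Q)$. Consider the following events, all determined before step $t$:

- $\mathcal G$: the neighborhood $\mathcal N_u$ contains at most $b$ bad users.
- $\mathcal E$: every open item $i$ not rated by $u$ has $\hat p_{ui}>p_{\mathrm f}/2$ if it is likable, and $\hat p_{ui}<p_{\mathrm f}/2$ if it is not.
- $\mathcal L$: some open item is likable for $u$ and not rated by $u$.

We show below that
$$\mathbb P[\mathcal G^c]\le\delta/88, \tag{11}$$
$$\mathbb P[\mathcal G\cap\mathcal E^c]\le\delta/8, \tag{12}$$
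$$\mathbb P[\mathcal L^c]\le\delta/4. \tag{13}$$

Items that are not open have score zero, so on $\mathcal E\cap\mathcal L$ every unrated item of largest score is likable. The coin at time $t$ is independent of these events. Hence $u$ receives a likable item at time $t$ with probability at least $(1-\delta)(1-(2/t)^\alpha)$.

We now sum over these times $t$. Among $0,\ldots,T-1$, we have excluded at most $\lceil T/(\eta Q)\rceil\le\max\{1,2T/(\eta Q)\}$ reserved times, including time $0$, and at most $T_{\mathrm{start}}$ others. At most $T-T_{\mathrm{start}}$ times remain, so over them
$$\sum_t(2/t)^\alpha\le2^\alpha\int_0^{T-T_{\mathrm{start}}}x^{-\alpha}\,dx=2^\alpha\frac{(T-T_{\mathrm{start}})^{1-\alpha}}{1-\alpha}.$$
Averaging over $u$ yields (7).

**Proof of (11):** Let $s$ be the number of similarity steps before $t$, and put
$$\mu=\frac{p_{\mathrm f}^2}M\min_{v\in\mathcal T_u}\langle\mathbf p_u,\mathbf p_v\rangle\ge\frac{p_{\mathrm f}^2\nu}4,\qquad\theta=\frac{1+\gamma}2\mu s,\qquad\kappa=\frac{p_{\mathrm f}^2(1-\gamma)^2\nu}{32}.$$
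Call $v\ne u$ *misplaced* if $v$ is good and $Y_{uv}\le\theta$, or if $v$ is bad and $Y_{uv}>\theta$.

Suppose that at most $b$ users are misplaced. Then the number of users with $Y_{uv}>\theta$ is at least $\frac N{2K}-1-b\ge\frac{20}9k-1-\frac k8\ge k$. So every neighbor has $Y_{uv}>\theta$, every bad neighbor is misplaced, and $\mathcal G$ holds.

Given $s$, the variable $Y_{uv}$ has the form in Section 5.1, with mean $sp_{\mathrm f}^2\langle\mathbf p_u,\mathbf p_v\rangle/M$. This mean is at least $\mu s$ for good $v$, and by (1) at most $\gamma\mu s$ for bad $v$. By (10), $v$ is misplaced with conditional probability at most $e^{-(1-\gamma)^2\mu s/8}\le e^{-\kappa s}$.

At least $\lfloor t/2\rfloor\ge2t/5$ of the times before $t$ are unreserved, so $\mathbb Es\ge\frac25t^{1-\alpha}$. By (6), $\kappa t^{1-\alpha}\ge16L/3$. Thus (9) gives
$$\mathbb P[v\text{ is misplaced}]\le\mathbb Ee^{-\kappa s}\le e^{-2L}\le\frac bN\cdot\frac\delta{88}.$$
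By Markov's inequality, more than $b$ users are misplaced with probability at most $\delta/88$.

**Proof of (12):** Fix an item $i$. Let $\mathcal B_i$ be the event that $\mathcal G$ holds and $i$ is an open item, not rated by $u$, that violates the condition in $\mathcal E$. It suffices to show $\mathbb P[\mathcal B_i]\le\delta/(8M)$.

Let $\mathcal N'$ be the neighborhood of $u$ at time $t$ computed with item $i$ omitted from (2). If $u$ has not rated $i$, the omitted term is absent or has the factor $R_{ui}=0$. Hence
$$\mathcal N'=\mathcal N_u\quad\text{on }\mathcal B_i.$$
Moreover, $\mathcal N'$ is a function of $\pi$, the coins, and the variables $R_{vj}$ with $j\ne i$ only.

Set $a=p_{\mathrm f}\Delta^2/4$. Let $\lambda=-\Delta/2$ if $i$ is likable for $u$, and $\lambda=\Delta/2$ otherwise. By (8), the numbers $\psi_v=\log\mathbb Ee^{\lambda(R_{vi}-p_{\mathrm f}/2)}$ satisfy
$$\psi_v\le p_{\mathrm f}\big(\lambda(p_{vi}-\tfrac12)+\lambda^2\big)\le\begin{cases}-a,&v\text{ good},\\-a+p_{\mathrm f}\Delta/2,&v\text{ bad}.\end{cases} \tag{14}$$
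Let $V$ be the set of members of $\mathcal N'$ who received $i$ before time $t$, and define
$$Z=\prod_{v\in V}\exp\big(\lambda(R_{vi}-p_{\mathrm f}/2)-\psi_v\big).$$

Let $\mathcal F$ be generated by the internal randomness of the algorithm and all $R_{vj}$ with $j\ne i$. Condition on $\mathcal F$, which fixes $\mathcal N'$, and run the algorithm one recommendation at a time. When $v\in\mathcal N'$ first receives $i$, the variable $R_{vi}$ is independent of everything revealed so far, so the product gains a factor of conditional mean one. Therefore $\mathbb E[Z\mid\mathcal F]=1$.

Let $\mathcal Q_q$ be the batch containing $i$, and let $n_0=|\{v\in\mathcal N':I_{vq}=i\}|$, which is $\mathcal F$-measurable. Since $\mathcal N'$ does not depend on the draws $I_{vq}$, given $\mathcal N'$ and the batches the variable $n_0$ is binomial with mean at least $k/Q$. If $i$ is open then $|V|\ge n_0$, because either $\mathcal Q_q$ has been explored or all users have received $i$.

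On $\mathcal B_i$ we have $\lambda\sum_{v\in V}(R_{vi}-p_{\mathrm f}/2)\ge0$, and $V$ contains at most $b$ bad users. So on $\mathcal B_i$, (14) gives
$$\log Z\ge an_0-\frac{bp_{\mathrm f}\Delta}2=an_0-\frac{ak}{2Q}.$$
Apply Markov's inequality given $\mathcal F$, and then (9). Since $ak/Q\ge16\log(8M/\delta)$ by (5), we obtain
$$\mathbb P[\mathcal B_i]\le e^{\frac{ak}{2Q}}\,\mathbb Ee^{-an_0}\le e^{-\frac{7ak}{16Q}}\le\frac\delta{8M}.$$

**Proof of (13):** User $u$ has rated at most $t$ items. So $\mathcal L$ holds if the number $Y$ of likable items in the explored batches exceeds $t$. If all batches have been explored, then $Y\ge\nu M>t$. Otherwise, by (3), they form a uniformly random set of $Q\lceil t/(\eta Q)\rceil$ items, and
$$\mathbb EY\ge\nu Q\lceil t/(\eta Q)\rceil\ge\max\{2t,\nu Q\}.$$
By (10) and (5), $\mathbb P[Y\le t]\le\mathbb P[Y\le\mathbb EY/2]\le e^{-\nu Q/8}\le\delta/4$.

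This completes the proof of Theorems 1 and 2. ∎

## 6 Proof of Proposition 1

In the instance below, most users consume their likable items before similarity exploration reaches them. The remaining users then cannot recognize them as neighbors.

**Instance:** Let $M$ be a large multiple of $20$, and set
$$p_{\mathrm f}=1,\quad\nu=\Delta=\tfrac14,\quad\gamma=0,\quad\alpha=\tfrac59,\quad\delta=\tfrac1M,\quad T=\tfrac M5,\quad k=\lceil1024M\log(8M^2)\rceil.$$
Take two types of $\lceil40k/9\rceil$ users each, whose preference vectors are the indicators of disjoint sets $\mathcal I_1,\mathcal I_2$ of $M/4$ items. Theorem 1 prescribes this $k$ and $Q=M$, so all items are open after time $0$. With the smallest allowed $T_{\mathrm{start}}$, it bounds the expected fraction of non-likable recommendations by $O(M^{-5/9})$.

For $\ell=1,2$, fix an ordered set $U_\ell$ of $k$ users of type $\ell$. Fix also a set $W$ of $m=\lfloor k/(4\sqrt M)\rfloor$ further users of type 2. In ties between neighbors, users of type $\ell$ outside $W$ put $U_\ell$ first, and users in $W$ put $U_1$ first. Ties between items go to the earliest item in $\pi$.

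**An event of constant probability:** Let $n=k/(4M)$, let $j_0$ be a large constant, and consider the following conditions.

- (a) At time $0$, every item is recommended to at least $n$ users in the first half of each $U_\ell$.
- (b) None of $\pi(1),\ldots,\pi(j_0)$ lies in $\mathcal I_1\cup\mathcal I_2$.
- (c) For $j_0\le j\le T$, each $\mathcal I_\ell$ contains fewer than $j$ of $\pi(1),\ldots,\pi(2j+1)$, and fewer than $j$ of the times $1,\ldots,2j$ are similarity steps.

As $M\to\infty$, the probability of (a) tends to one by (10), and that of (b) tends to $2^{-j_0}$. Given (b), each of the three counts in (c) has mean at most $3j/4$. By (10), condition (c) then fails with probability at most $3\sum_{j\ge j_0}e^{-j/32}\le1/2$. So (a)–(c) hold together with probability bounded away from zero, and we assume them from now on.

For either type and every similarity step before $T$, say the $j$-th, conditions (b) and (c) imply:

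$(\ast)$ The number of likable items preceding the $(j+1)$-th non-likable item in $\pi$ is at most the number of exploitation steps preceding the $j$-th similarity step.

Indeed, the first number is zero for $j<j_0$. For $j\ge j_0$, the first is at most $j$ and the second is at least $j$.

**Users outside $W$:** We show by induction that such a user, of type $\ell$, never responds positively in a similarity step. As long as this holds, all of the user's similarities vanish and the neighborhood is $U_\ell$. By (a), the scores equal the indicator of $\mathcal I_\ell$, so each exploitation step consumes the earliest unrated item of $\mathcal I_\ell$.

Before the $j$-th similarity step, the user has therefore received at most $j$ non-likable items, counting time $0$. By $(\ast)$, the first item of $\pi$ not yet received is non-likable, which continues the induction.

**Users in $W$:** A user $u\in W$ has similarity zero with everyone outside $W$. Thus $\mathcal N_u\subseteq W\cup U_1$, and $\mathcal N_u$ contains the first $k-m$ members of $U_1$.

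After the first exploitation step, all of $U_1$ has rated the earliest item of $\mathcal I_1$. This item is never rated by $u$ and has score at least $1-m/k$. By (a), every item of $\mathcal I_2$ has score at most $m/(m+n)$, which is smaller because $m(m+n)<nk$. So every later exploitation step gives $u$ a non-likable item.

By (c), there are at least $T/3$ such steps. The expected fraction of non-likable recommendations is therefore $\Omega(m/N)=\Omega(M^{-1/2})$, which exceeds the bound $O(M^{-5/9})$ for large $M$. ∎
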